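# Worst-Case Size of Sum-Product Networks for Factor-DAG Posteriors: Sharp Thresholds in the Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu et al. (2026) use sum-product networks (SPNs) to approximate a posterior over causal factor graphs with $n$ nodes and $m$ factors. We determine how large such a network must be in the worst case. We use their population score, which sees only the induced graph on the nodes, with unrestricted conditionals, a small sparsity penalty and a vanishing weight on the prior. For observational data, near-linear size suffices when $m\le(1-\varepsilon)\log_2\log_2 n$. Just above $\log_2\log_2 n$, the required size becomes doubly exponential in $m$. For $(1+\varepsilon)\log_2 n\le m\le cn$ it is $e^{\Theta(nm)}$, the same order of exponent as a table of all factor graphs. The lower bounds hold for every SPN architecture, for total variation error close to one, and for a causal graph that is uniquely identified. They extend to the posterior over the causal graph itself when the model has one factor too few, provided $m\le cn^{1/3}$ and the source nodes are suitably intervened on. The proofs construct graphs whose optimal factorizations form a good error-correcting code.

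**Keywords:** causal discovery, variational inference, sum-product network, Boolean rank

## 1 Introduction

A factor DAG (f-DAG) routes all causal effects among $n$ variables through $m$ factors. In gene regulation the factors are read as pathways. One therefore wants calibrated uncertainty about the causal edges and about the factors that each gene belongs to.

Gu et al. [1] encode an f-DAG by $O(nm)$ discrete variables and fit a polynomial-size SPN to their posterior. They prove that the mode of the optimal variational distribution identifies the causal graph up to equivalence. They also observe that a variational family with enough capacity returns the entire posterior. This leaves open how much capacity is enough. Could a wider or better-designed SPN extend their guarantee from the mode to the distribution?

We show that, in the worst case, polynomial-size SPNs can do so only up to about $\log_2\log_2 n$ factors. The obstruction comes from the factor structure. It persists with unlimited data, for every faithful choice of causal mechanisms.

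**Contributions.** In the setting of Section 2.2: (1) we construct a DAG whose minimum factorizations form a code of constant rate and constant relative distance, using as few as $(1+\varepsilon)\log_2 n$ factors; (2) we deduce an unconditional lower bound for all SPNs; (3) we extend it to the posterior over causal edges when the number of factors is underestimated by one; and (4) we prove upper bounds that locate both thresholds in Table 1.

**Table 1.** Worst-case SPN size needed to come within total variation $1/2$ of the limiting observational posterior over f-DAGs. Here $\varepsilon>0$ is fixed, $c=c(\varepsilon)>0$, and $n\to\infty$.

| Number of factors | Size |
|---|---|
| $m\le(1-\varepsilon)\log_2\log_2 n$ | $n^{1+o(1)}$ |
| $(1+\varepsilon)\log_2\log_2 n\le m\le(1-\varepsilon)\log_2 n$ | $\exp\big(2^{(1+o(1))m}\big)$ |
| $(1+\varepsilon)\log_2 n\le m\le cn$ | $\exp(\Theta(nm))$ |

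**Related Work.** Lopez et al. [2] introduced f-DAGs. Sufficient conditions for identifying their factors appear in [1, 4]. SPNs were used for variational inference by Shih and Ermon [5] and for Bayesian structure learning by Wang et al. [6].

Exponential lower bounds for SPNs go back to Martens and Medabalimi [7]. Leland and Choi [8] prove hardness of approximation and an unconditional bound for deterministic circuits, and Le [9] bounds circuits for noisy-loop models. Codes are a known source of hard functions [10, 11, 12]. Our Appendix A combines that idea with depth reduction [13, 14]. These works do not address which distributions can occur as f-DAG posteriors.

Closest to our construction are the conditional, doubly exponential running-time bounds for clique and biclique cover [16, 17], which encode formulas with logarithmically many (bi)cliques. We also borrow the forcing of a biclique by a private edge [15] and addressing by antichains [18]. Our problem requires control of all optimal covers, with a constant fraction of their $nm$ bits carrying information. We know of no earlier size lower bound for f-DAG posteriors.

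## 2 Methods

### 2.1 Definitions

An *f-DAG* is a DAG on nodes and factors in which every edge joins a node and a factor. Its *half-square* has an edge $i\to j$ whenever $i\to f\to j$ for some factor $f$. The *rank* of a DAG is the least number of factors of an f-DAG having it as half-square.

The sampler of [1] draws $\omega=(Y,B)\in\{0,\dots,m\}^n\times\{0,1\}^{n\times m}$. Node $i$ is attached to factor $f$ when $B_{if}=1$. It is a parent of $f$ if $Y_i<f$ and a child otherwise. We write $D(\omega)$ for this f-DAG **with the factor names forgotten**, and $G(\omega)$ for its half-square. Every f-DAG with $m$ factors arises in this way.

An *SPN* is a rooted acyclic circuit whose leaves are distributions of single variables. The *scope* of a gate is the set of variables below it. A sum gate takes a convex combination of children with equal scopes. A product gate multiplies children with disjoint scopes. The *size* is the number of wires. This includes the independent, row-wise and column-wise families of [1], at every width.

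### 2.2 The Posterior over f-DAGs

Let $G^*$ be the causal DAG, and let $p^{(k)}$ be the density in experiment $k$. The targets $I_k$ are known, and $I_1=\emptyset$. Following [1, 3], put

$$S(G)=\sup_f\sum_k\mathbb E_{p^{(k)}}\log f^{(k)}(X)-\lambda|G|.$$

The supremum is over all positive densities that factorize over $G$ and share the conditional of each node among the experiments that do not target it.

We assume throughout that the $p^{(k)}$ have this form for $G^*$, have finite entropy, and are $\mathcal I$-faithful [3]. The last condition means that $p^{(1)}$ is faithful to $G^*$, and that a conditional $p^{(k)}(X_A\mid X_P)$ differs from $p^{(1)}(X_A\mid X_P)$ whenever an added parent of $I_k$ is d-connected to $A$ given $P$.

Under these assumptions, for small $\lambda>0$, every maximizer of $S$ is $\mathcal I$-Markov equivalent to $G^*$ [3, Theorem 1]. Equivalent DAGs have the same model and edge count, so they all tie.

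Under the prior $p$, the $Y_i$ are uniform and the $B_{if}$ are Bernoulli$(\rho)$, all independent, for any $\rho\in(0,1)$. The ELBO and its unrestricted maximizer are

$$\mathcal L(q)=\mathbb E_q\,S(G(\omega))-\beta\,\mathrm{KL}(q\|p),\qquad \pi_\beta(\omega)\propto p(\omega)e^{S(G(\omega))/\beta}.$$

The ELBO gap of $q$ is $\beta\,\mathrm{KL}(q\|\pi_\beta)$. The weight $\beta$ acts as an inverse sample size. As $\beta\to0$, $\pi_\beta$ converges to the *limiting posterior* $\pi_0$. This is the prior conditioned on $G(\omega)$ having the best score among DAGs of rank at most $m$.

### 2.3 Lower Bounds

Fix $\varepsilon\in(0,1)$ and put

$$N=m\cdot\min\{n,\,2^{(1-\varepsilon)m}\}.$$

There are constants $c>0$ and $m_0$, depending only on $\varepsilon$, for which the next two theorems hold. In both, $\lambda>0$ is sufficiently small and then $\beta\ge0$ is sufficiently small, depending on the instance.

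**Theorem 1 (Correct number of factors).** *Let $m_0\le m\le cn$. There is a DAG $G^*$ on $n$ nodes, of rank exactly $m$ and alone in its Markov equivalence class, with the following property. For any experiments as in Section 2.2 and any SPN $q$ of size at most $e^{cN}$, the laws of $D(\omega)$ under $q$ and under $\pi_\beta$ have total variation distance at least $1-e^{-cN}$.*

Since $D(\omega)$ forgets factor names, label switching plays no part. By the inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [21, Lemma 2.6], both KL divergences are at least $cN-1$.

In Theorem 1 only the factors are uncertain. The next result concerns the law of the causal DAG, which is the distribution optimized in the identifiability theorems of [1].

**Theorem 2 (One factor too few).** *Let $m_0\le m\le cn^{1/3}$. There is a DAG $G^*$ on $n$ nodes, of rank exactly $m+1$, whose edges all run from a set of sources to a disjoint set of sinks, with the following property. Suppose the experiments are as in Section 2.2, and each source is targeted by an experiment that targets no sink. Then for any SPN $q$ of size at most $e^{cN}$, the laws of $G(\omega)$ under $q$ and under $\pi_\beta$ have total variation distance at least $1-e^{-cN}$.*

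Single-node interventions on all nodes meet this hypothesis. So does one intervention on all sources.

The idea is to store data in the set of factors attached to each node. A missing edge forces two such sets to be disjoint, and a present edge forces them to meet. These two constraints can express parity checks. About $\log_2 n$ further factors switch off the unwanted constraints. The posterior is then supported on a code, and an SPN can put appreciable mass on only a short list of codewords. Appendices A–C give the proofs.

### 2.4 Upper Bounds and Thresholds

Call $\omega_i=(Y_i,B_{i1},\dots,B_{im})$ the *row* of node $i$. It takes $Q=(m+1)2^m$ values.

**Theorem 3.** *Let $G^*$ have rank at most $m$, and let $\lambda>0$ be sufficiently small. Suppose the data are observational, or $G^*$ is alone in its $\mathcal I$-Markov equivalence class. Then:*

*(a) An SPN of size $n\cdot2^{O(m^22^m)}$ represents $\pi_0$ exactly.*

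*(b) Some $q$ with independent rows, hence of size $O(nmQ)$, has $\mathrm{KL}(q\|\pi_0)\le3Q\log(n+1)$.*

**Corollary 4.** *Table 1 holds, with the worst case taken over DAGs of rank at most $m$.*

*Proof.* The upper bounds in the first two lines follow from Theorem 3(a). The upper bound in the third follows by listing all $Q^n$ values of $\omega$. Every SPN over $\omega$ has size at least $n$. The lower bound in the second line is Theorem 1 with its parameter arbitrarily small. For the third, apply Theorem 1 with parameter $\varepsilon/(1+\varepsilon)$, which gives $N=nm$. ∎

The worst-case KL error of the best polynomial-size SPN also jumps at $\log_2 n$. It is at most $n^{1-\varepsilon+o(1)}$ for $m\le(1-\varepsilon)\log_2n$, and $\Omega(nm)$ for $(1+\varepsilon)\log_2 n\le m\le cn$.

## 3 An Example with Ten Factors

Our constants are not optimized, but the particular families of [1] already fail at the scale of their experiments. Take 252 sources and 252 sinks, with $u_i\to v_j$ exactly when $i\ne j$. This graph has rank 10 [18], and every edge lies in a v-structure.

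Let $m=10$. In a factorization, let $O_i$ and $P_i$ be the sets of factors attached to $u_i$ and $v_i$. Each family is an antichain of size $\binom{10}{5}$. By Sperner's theorem, the $O_i$ list all 5-subsets and $P_i$ is the complement of $O_i$. So $B$ is uniform on $252!$ matrices under $\pi_0$.

Any two of these matrices differ in at least two rows and at least two columns. Suppose $B$ has independent rows or independent columns under $q$, and $\mathrm{KL}(q\|\pi_0)$ is finite. Then $B$ is constant under $q$. At every SPN width, therefore, $\mathrm{KL}(q\|\pi_0)\ge\log 252!>1145$ nats.

## 4 Conclusion

In the worst case, polynomial-size SPNs cannot extend the guarantee of [1] from the mode to the f-DAG posterior once $m\ge(1+\varepsilon)\log_2\log_2n$. Beyond $(1+\varepsilon)\log_2n$ factors, and up to $cn$, they save at most a constant factor in the exponent over a table.

These results have limitations. They do not describe typical graphs. The posterior ranges over all f-DAGs that the sampler generates, which is wider than the class for which [1] identifies the factors. The score depends only on the half-square, and a restricted parametric likelihood could break the ties we use. Finally, the bounds do not cover circuits with negative weights or neural autoregressive families.

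## Appendix A. Sum-Product Networks on Codes

Marginalizing variables out of an SPN does not increase its size. An SPN of size $s$ can be rewritten with at most $s$ product gates, each having two children.

**Lemma 5.** *Let $q$ be an SPN of size $s\ge1$ on $M$ variables. Let $r\in[M]$ and $J=4M/r$. Then $q$ is a mixture of at most $s^J$ distributions, each a product over at most $J$ blocks of at most $r$ variables.*

*Proof.* Let $v$ be a gate whose scope has size $M_v>r$, and sample from it top-down. Follow the chosen child at each sum gate and the child of larger scope at each product gate, with ties broken in a fixed way. Stop at the first product gate $g$ whose larger child has at most $M_v-r$ variables. Such a gate exists because leaves have one variable.

Fewer than $r$ variables of $v$ lie outside the scope of $g$. Given $g$, these variables and the samples from its children $g_1,g_2$ are independent. Hence

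$$q_v=\sum_g\alpha_g\;\nu_g\otimes q_{g_1}\otimes q_{g_2},$$

where $\nu_g$ involves fewer than $r$ variables. Expand $q_{g_1}$ and $q_{g_2}$ recursively until all scopes have size at most $r$.

Each resulting term uses at most $2M_v/r-1$ expansions. This follows by induction, according to how many of $g_1,g_2$ have more than $r$ variables:

- If neither does, the count is $1$.
- If one does, it is at most $1+2(M_v-r)/r-1$.
- If both do, it is at most $1+2M_v/r-2$.

A term with $j$ expansions has at most $2j+1$ blocks, and each expansion offers at most $s$ choices. ∎

**Lemma 6.** *In Lemma 5, let the variables be binary and let $\mathcal B\subseteq\{0,1\}^M$. Suppose every assignment to all but at most $r$ variables has at most $\Lambda$ completions in $\mathcal B$. For each $\tau\in(0,1)$ there is a set $\mathcal H$ with*

$$|\mathcal H|\le(s/\tau)^J,\qquad q(\mathcal B\setminus\mathcal H)\le J\Lambda\tau.$$

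*Proof.* For a mixture component $\bigotimes_j\nu_j$, call $x$ *heavy* if $\nu_j(x_j)\ge\tau$ on every block. At most $\tau^{-J}$ points are heavy. Conditioning on the other blocks shows that the event $\{x\in\mathcal B,\ \nu_j(x_j)<\tau\}$ has probability at most $\Lambda\tau$. Sum over blocks, and let $\mathcal H$ contain the heavy points of all components. ∎

## Appendix B. DAGs Whose Factorizations Form a Code

All edges of the graphs constructed here run from sources to sinks. A *rectangle* is the product of a set of sources and a set of sinks.

### B.1 From Constraints to a DAG

A *labelling system* consists of:

- sets $R$ of *data sources* and $C$ of *data sinks*, each split into *types*, with $t$ types in total;
- a set $K$ of *colours*;
- for each type, a list of *positive* and *negative tests*, which are nonempty subsets of $K$;
- a set of *links* in $R\times C$, whose complement is a union of $a\ge1$ nonempty rectangles.

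A *labelling* $\sigma$ gives each data node a subset of $K$. It is *valid* if linked nodes have disjoint labels, and every label meets the positive tests and misses the negative tests of its type. Assume that a valid labelling exists and that $m\ge|K|+a+t+4$. We build a graph $G_0$.

**Fixed nodes.** Add four *frames*: sources $\{u^1_\kappa\}$ and $\{u^2_\kappa\}$, and sinks $\{v^1_\kappa\}$ and $\{v^2_\kappa\}$, indexed by $\kappa\in K$. A frame node with index $\kappa$ has label $\{\kappa\}$. For each test $T$ of each type, add a *probe* with label $T$ on the side opposite to that type. Frame nodes and probes are called *fixed*.

**Masks.** The following rectangles are *masks*:

- the $a$ given rectangles;
- each frame, paired with all data nodes on the opposite side;
- the probes of each type, paired with all opposite data nodes of other types.

Discard empty masks. Repeat one of the first $a$ until there are $m-|K|$ masks. For each mask $\mu=R_\mu\times C_\mu$, add two *anchors*, a source $u_\mu$ and a sink $v_\mu$. Put $\bar\mu=(R_\mu\cup\{u_\mu\})\times(C_\mu\cup\{v_\mu\})$. Fixed nodes and anchors are called *auxiliary*.

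**Edges.** The edges of $G_0$ are all pairs in some $\bar\mu$, all fixed source–sink pairs whose labels meet, and all pairs formed by a data node and the probe of one of its positive tests.

Among non-anchor nodes, the unmasked source–sink pairs are exactly the fixed–fixed pairs, the links, and the pairs of a data node and one of its own probes.

For a valid $\sigma$, define an f-DAG $D_\sigma$. It has one factor for each $\bar\mu$. It also has one factor for each colour, attached to the nodes whose labels contain that colour. By the list of unmasked pairs, its half-square is $G_0$.

**Lemma 7.** *(a) Suppose $m$ rectangles cover all edges of $G_0$ and cover no non-edge between auxiliary nodes. Then they can be named bijectively by colours and masks so that:*

- *rectangle $\mu$ contains $\bar\mu$ and no further auxiliary node;*
- *the auxiliary nodes of rectangle $\kappa$ are exactly the fixed nodes whose labels contain $\kappa$.*

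*(b) The graph $G_0$ has rank $m$ and is alone in its Markov equivalence class. Up to factor names, its factorizations with $m$ factors are exactly the $D_\sigma$, and these are distinct.*

*Proof.* (a) Consider the $m$ edges $(u^1_\kappa,v^1_\kappa)$ and $(u_\mu,v_\mu)$. Two of the same kind cannot share a rectangle, since their cross pairs are non-edges. Two of different kinds could share one only if $(u^1_\kappa,v^1_\kappa)\in\mu$, but that pair is unmasked. So these edges correspond bijectively to the rectangles, which names them.

Rectangle $\mu$ contains $u_\mu$ and $v_\mu$, so its auxiliary nodes belong to $\bar\mu$. In particular, it covers no fixed–fixed pair.

Rectangle $\kappa$ contains $u^1_\kappa$ and $v^1_\kappa$, so each of its fixed nodes has $\kappa$ in its label. Thus $u^1_\kappa$ and $v^1_\kappa$ lie in no other colour rectangle. Their edges to fixed nodes must then be covered by rectangle $\kappa$. It therefore contains every fixed node whose label contains $\kappa$.

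No $C_\mu$ contains both $v^1_\kappa$ and $v^2_\kappa$, so rectangle $\kappa$ contains no $u_\mu$. Symmetrically, it contains no $v_\mu$. Every edge at $u_\mu$ or $v_\mu$ is therefore covered by rectangle $\mu$, which must contain $\bar\mu$.

(b) A factorization with at most $m$ factors gives a cover as in (a), after padding with empty rectangles. By (a), none is empty, so the rank is $m$. No non-edge is covered, so rectangle $\mu$ equals $\bar\mu$. An unmasked pair of non-anchor nodes is then an edge exactly when its ends share a colour. Hence the colours attached to the data nodes form a valid $\sigma$, and the factorization is $D_\sigma$.

The auxiliary nodes determine the factor names, so distinct labellings give distinct factorizations. Finally, every sink has at least two parents, so every edge lies in a v-structure. Markov equivalent DAGs share their skeleton and v-structures [20], which proves uniqueness in the class. ∎

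### B.2 Encoding a Code

We use low-density parity-check codes [19]. There are constants $\Delta\ge2$ and $\delta>0$ such that, for every $L$, some linear code $\mathcal C_L\subseteq\mathbb F_2^L$ has dimension and distance at least $\delta L$. It is defined by nonempty checks $h\subseteq[L]$ of size at most $\Delta$, with each coordinate in at most $\Delta$ checks. All lengths are obtained by padding with zero coordinates and decreasing $\delta$.

Let $2\le d\le L$ and $\mathcal C=\mathcal C_L^{\otimes d}\otimes\mathcal C_b$. Its words are the arrays $z:[L]^d\to\mathcal C_b$ such that

$$\sum_{x\in\ell,\;x_j\in h}z(x)=0$$

for every direction $j$, line $\ell$ in direction $j$, and check $h$ of $\mathcal C_L$. Dimension and distance multiply under tensor products, so both are at least $\delta^{d+1}L^db$.

**Lemma 8.** *For fixed $d$, there is a labelling system whose valid labellings correspond bijectively to $\mathcal C$, with*

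$$|R|=dL^d,\quad |C|=O(L^d),\quad |K|=2d\Delta^2b,\quad a\le(d+\Delta^2+1+o(1))\log_2L.$$

*It has $O(1)$ types and $O(b)$ tests. The size of each label is the same in all valid labellings. Each source has a label of size $b$ and has $b$ pairwise disjoint positive tests. Two valid labellings differ in at least $\delta^{d+1}L^db$ source–colour incidences.*

*Proof.* Choose $\chi:[L]\to[\Delta^2]$ greedily so that it is injective on each check. A *track* is an element $\theta\in[d]\times[\Delta^2]$. The colours are the triples $(\theta,i,y)$ with $i\in[b]$ and $y\in\{0,1\}$. Call $\{(\theta,i,0),(\theta,i,1)\}$ a *pair* of track $\theta$.

*Nodes and links.* The sources are $(x,j)\in[L]^d\times[d]$. Source $(x,j)$ owns track $(j,\chi(x_j))$. There are two kinds of sinks:

- A *point sink* for each $x$ is linked to $(x,1),\dots,(x,d)$.
- A *line sink* for each $(j,\ell,h)$ is linked to those $(x,j)$ with $x\in\ell$ and $x_j\in h$.

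The sources linked to a sink own distinct tracks, and the sink owns exactly these tracks. The type of a node is its kind together with its set of tracks.

*Tests.* Each node has one negative test, consisting of the colours outside its tracks. Every pair in its tracks is a positive test.

Every source has a link, and linked labels are disjoint. So a source holds exactly one colour from each pair in its track, and thereby spells a word in $\mathbb F_2^b$. Each sink holds exactly the opposite colours of its linked sources.

We can now forbid any joint value of some of these bits. Give the sink a positive test consisting of the colours that spell that value. It passes exactly when some bit differs from the forbidden value.

In this way, require at each point sink that its $d$ words agree and lie in $\mathcal C_b$. At each line sink, require that its words sum to zero. Each sink has $O(b)$ equations on at most $\Delta$ bits each, and the resulting tests depend only on its type. The valid labellings now correspond exactly to $\mathcal C$, and the claims on sizes and distance follow.

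*Covering the non-links.* Give every data node a partial record with values in $\{0,\dots,L\}$. There are $d$ coordinate fields, one direction field, and $\Delta^2$ port fields.

- Source $(x,j)$ records coordinates $x$, direction $j$, and the value $x_j$ in port $\chi(x_j)$.
- The point sink at $x$ records only coordinates $x$.
- Line sink $(j,\ell,h)$ records direction $j$ and the $d-1$ coordinates that are constant on $\ell$. In each port $y$, it records the element of $h\cap\chi^{-1}(y)$, or $0$ if there is none.

A source and a sink are linked exactly when they agree on every field that both record.

Let $g=(1+o(1))\log_2L$ be least with $\binom g{\lfloor g/2\rfloor}>L$. Represent the values by distinct $\lfloor g/2\rfloor$-subsets of $[g]$. For each field and each $i\in[g]$, consider the nodes that record this field. Take the rectangle of those sources whose subset contains $i$ and those sinks whose subset omits $i$. These rectangles cover exactly the pairs that disagree on some field. ∎

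**Parameters.** Put

$$n_0=\big\lfloor\min\{n,2^{(1-\varepsilon)m}\}\big\rfloor,\quad M=n_0m,\quad d=\Big\lceil\frac{2(\Delta^2+1)}{\varepsilon}\Big\rceil,\quad b=\Big\lfloor\frac{\varepsilon m}{4d\Delta^2}\Big\rfloor.$$

Let $L=\lfloor(\eta n_0)^{1/d}\rfloor$ for a small constant $\eta=\eta(\varepsilon)$. For large $m$, we have $\varepsilon m/4\le|K|\le\varepsilon m/2$ and

$$a+t+4\le(1+\varepsilon/2+o(1))(1-\varepsilon)m\le(1-\varepsilon/2)m.$$

So $G_0$ is defined. It has at most $Am$ auxiliary nodes, where $A=A(\varepsilon)\ge1$ does not depend on $\eta$. For small $\eta$, it has at most $n_0/2$ data nodes. For small $c$ and large $m_0$, the condition $m_0\le m\le cn$ gives $Am\le n_0/4$.

Thus $G_0$ has at most $n_0$ nodes. For some $\gamma=\gamma(\varepsilon)\in(0,1)$,

$$|\mathcal C|\ge e^{\gamma M},\quad\text{and distinct valid labellings differ in more than }\gamma M\text{ incidences.}\tag{1}$$

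### B.3 Making the Code Visible in the Causal Edges

Now let $m\le cn^{1/3}$ and $w=\lfloor n_0/(4Am)\rfloor$. We can arrange that

$$w(|K|-1)>|R|,\qquad w^2>b|R|,\qquad w>b.\tag{2}$$

For the first inequality, the left side is at least $\varepsilon n_0/(64A)$ and the right side is at most $d\eta n_0$, so small $\eta$ suffices. The other two follow from $w^2>n_0m$, which holds for small $c$ and large $m_0$.

Form $G_0^+$ from $G_0$ by adding a *readout* sink $o_\kappa$ for each colour. Its parents are the fixed sources whose labels contain $\kappa$. Readouts do not count as auxiliary. Form $G_1$ from $G_0^+$ by replacing each auxiliary node with $w$ copies that inherit its adjacencies. This graph has at most $n_0$ nodes.

Extend $D_\sigma$ to $D_\sigma^+$ by copying attachments and making $o_\kappa$ a child of factor $\kappa$. Its half-square is

$$G_\sigma=G_1\cup\{u\to o_\kappa:\ u\in R,\ \kappa\in\sigma_u\}.$$

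These graphs are distinct, and each has $b|R|$ more edges than $G_1$.

**Lemma 9.** *If the half-square of an f-DAG with $m$ factors contains $G_1$, it has at least $b|R|$ further edges. Equality holds exactly for the $D_\sigma^+$, up to factor names. Moreover, $G_1$ has rank $m+1$.*

*Proof.* **Step 1: a weighted problem.** Cover the edges of $G_0^+$ by $m$ rectangles. Charge $w^j$ for each covered non-edge with $j$ auxiliary ends. We claim that the minimum charge is $b|R|$, and that a minimizer covers non-edges only from $R$ to readouts.

A valid labelling gives charge $b|R|<w^2$. So Lemma 7(a) applies to any minimizer, restricted to $G_0$.

The node $u^1_\kappa$ lies only in rectangle $\kappa$ and in the mask rectangle of its frame. So $o_\kappa$ lies in at least one of these. If it lies in the second, it is charged at least $w(|K|-1)>|R|$. Placing it in rectangle $\kappa$ alone would still cover its edges and would cost at most $|R|$. By minimality, $o_\kappa$ lies in rectangle $\kappa$.

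Now take $u\in R$. If $u$ lies in a rectangle $\mu$ with $u\notin R_\mu$, then $(u,v_\mu)$ costs $w>b$. Otherwise, the edges from $u$ to its own probes are covered by colour rectangles. Since $u$ has $b$ disjoint positive tests, it lies in at least $b$ colour rectangles and pays at least $b$ at the readouts. Summing over $u$ proves the claim.

**Step 2: the copies.** Let an f-DAG with $m$ factors have half-square $H\supseteq G_1$, with at most $b|R|$ further edges. Keep one uniformly random copy of each auxiliary node, independently. The factors induce a cover of $G_0^+$. Its expected charge is the number of source-to-sink edges in $H\setminus G_1$.

By Step 1, every selection has charge exactly $b|R|$. Hence $H\setminus G_1$ has exactly $b|R|$ edges, all from $R$ to readouts. After deleting the readouts, each selection is therefore some $D_\sigma$, by Lemma 7(b).

In $D_\sigma$, the factor names are determined by the sources alone, and also by the sinks alone. Exchanging one selected copy thus changes neither the names nor $\sigma$. So all copies have the attachments prescribed by one $D_\sigma$.

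Finally, $o_\kappa$ is attached only as a child of factor $\kappa$. Any other attachment would create an extra edge at an auxiliary node.

**Step 3: the rank.** The rank exceeds $m$ because $b|R|>0$. For the reverse bound, detach $R$ from the colour factors of some $D_\sigma^+$. This removes the edges from $R$ to readouts. The only edges of $G_1$ it removes run from $R$ to their own positive probes.

Restore these with one new factor, from $R$ to all copies of the positive probes of source types. Its remaining pairs are masked, so they are already edges. ∎

In Lemmas 7(b) and 9, every factor of an optimal f-DAG has a parent and a child. Both statements therefore survive the addition of isolated nodes, which must remain unattached.

## Appendix C. Proofs of the Theorems

### C.1 Proof of Theorem 1

Let $G^*$ be $G_0$ padded with isolated nodes. Let $V_0$ be a set of $n_0$ nodes containing those of $G_0$. By Lemma 7(b) and Section 2.2, $\pi_0$ is the prior conditioned on $D(\omega)\in\{D_\sigma\}$.

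Each $D_\sigma$ arises from exactly $m!$ matrices $B$. Their number of ones does not depend on $\sigma$. For each matrix, between $1$ and $(m+1)^{n_0}$ values of $Y|_{V_0}$ are compatible, and the other $Y_i$ are free. By (1), for large $m$,

$$\pi_0\big(D(\omega)=D_\sigma\big)\le(m+1)^{n_0}/|\mathcal C|\le e^{-\gamma M/2}.$$

Let $\mathcal B\subseteq\{0,1\}^M$ contain the restrictions of all these matrices to $V_0$. Each member determines its $D_\sigma$. Put $r=\lfloor\gamma M\rfloor$. By (1), fixing all but $r$ entries leaves at most one completion for each ordering of the factors.

Apply Lemma 6 to the marginal of $q$ on these entries, with

$$\Lambda=m!,\qquad J\le5/\gamma,\qquad\tau=e^{-\gamma^2M/40}.$$

Take $c\le\gamma^2/200$. Since $N\le2M$, the size of $q$ is at most $1/\tau$. Hence $|\mathcal H|\le e^{\gamma M/4}$.

The quantity $1-\mathrm{TV}$ is the sum over $\sigma$ of the smaller of the two probabilities of $D_\sigma$. Use the probability under $\pi_0$ when $D_\sigma$ has a matrix in $\mathcal H$, and the probability under $q$ otherwise. This gives

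$$1-\mathrm{TV}\le e^{-\gamma M/4}+\frac5\gamma\,m!\,e^{-\gamma^2M/40}\le\tfrac12e^{-cN}$$

for large $m$, because $M\ge m^2$. For small $\beta$, $\pi_\beta$ is within total variation $\frac12e^{-cN}$ of $\pi_0$, which finishes the proof. ∎

### C.2 Proof of Theorem 2

Let $G^*$ be $G_1$ padded with isolated nodes. Every DAG containing $G^*$ fits the true densities and so maximizes the unpenalized score.

Suppose instead that $G$ omits an edge $u\to v$ of $G^*$. Let $P$ be the parent set of $v$ in $G$, and let experiment $k$ target $u$ but not $v$. The path from the intervention through $u$ to $v$ is open given $P$. So the conditionals of $X_v$ given $X_P$ differ between experiments $1$ and $k$.

The model uses one conditional for both experiments. By the chain rule for KL, Pinsker's inequality and the triangle inequality, its loss in unpenalized score is at least

$$\int\min\{p^{(1)}(x_P),p^{(k)}(x_P)\}\;\mathrm{TV}\big(p^{(1)}(X_v\mid x_P),\,p^{(k)}(X_v\mid x_P)\big)^2\,dx_P>0.$$

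For small $\lambda$, the best DAGs of rank at most $m$ are therefore the sparsest such DAGs containing $G^*$. By Lemma 9, these are the $G_\sigma$, and $D_\sigma^+$ is the only factorization of $G_\sigma$ with $m$ factors.

The $D_\sigma^+$ have equal numbers of edges, use at most $n_0$ nodes, and satisfy (1). The argument of C.1 now applies unchanged, with the events $G(\omega)=G_\sigma$ in place of $D(\omega)=D_\sigma$. ∎

### C.3 Proof of Theorem 3

Let $\mathcal M$ be the Markov equivalence class of $G^*$ in the observational case, and $\{G^*\}$ in the other case. Then $\pi_0$ is the prior conditioned on $\Omega=\{\omega:G(\omega)\in\mathcal M\}$.

Put two nodes in the same *cell* if swapping them maps $\mathcal M$ to itself. This is an equivalence relation, and every permutation within cells preserves $\mathcal M$. If $\omega\in\Omega$ and $\omega_i=\omega_j$, then swapping $i$ and $j$ fixes $G(\omega)$ and hence preserves $\mathcal M$. So within any $\omega\in\Omega$, each row value occurs in at most one cell. Since $\Omega$ is nonempty, there are at most $Q$ cells.

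The *profile* of a full or partial assignment records how often each (cell, row value) pair occurs, with counts capped at three. Membership in $\mathcal M$ is decided by pairs and triples of nodes [20]. Whether a pair or triple violates it depends only on the cells and rows of its members. Thus membership in $\Omega$ depends only on the profile.

(a) Prefixes of members of $\Omega$ have at most $(3Q+1)^Q$ profiles. The prior has independent rows. So under $\pi_0$, the law of the remaining rows given a prefix depends only on its length and profile.

Create a sum gate for each such length and profile. Each child multiplies a point mass on the next row by the gate for the extended prefix, and is weighted by the conditional probability of that row. This SPN represents $\pi_0$. Its size is $O(nmQ(3Q+1)^Q)=n\cdot2^{O(m^22^m)}$.

(b) Given $\omega\in\Omega$, mark the first three occurrences of each row value, or all occurrences if there are fewer. Form a product set as follows. Marked nodes keep their rows. Each unmarked node may take any value that is marked three times in its cell.

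This set contains $\omega$, and all its members have the profile of $\omega$. It therefore lies in $\Omega$. There are at most $(n+1)^{3Q}$ markings, so some such set $F$ has $\pi_0(F)\ge(n+1)^{-3Q}$. The distribution $q=\pi_0(\cdot\mid F)$ has independent rows, and

$$\mathrm{KL}(q\|\pi_0)=-\log\pi_0(F)\le3Q\log(n+1).\qquad∎$$

## References

1. Y. Gu, Y. Song, W. Qian, Y. Wang, J. Welch. Amortized Bayesian causal discovery of extended factor graphs. arXiv:2607.22934, 2026.
2. R. Lopez, J.-C. Hütter, J. Pritchard, A. Regev. Large-scale differentiable causal discovery of factor graphs. *NeurIPS*, 2022.
3. P. Brouillard, S. Lachapelle, A. Lacoste, S. Lacoste-Julien, A. Drouin. Differentiable causal discovery from interventional data. *NeurIPS*, 2020.
4. T. Saulus, S. Lacoste-Julien, D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.
5. A. Shih, S. Ermon. Probabilistic circuits for variational inference in discrete graphical models. *NeurIPS*, 2020.
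6. B. Wang, M. Wicker, M. Kwiatkowska. Tractable uncertainty for structure learning. *ICML*, 2022.
7. J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
8. J. Leland, Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.
9. A. T. Le. Continuous noisy-loop models. arXiv:2611.24213, 2026.
10. P. Ďuriš, J. Hromkovič, S. Jukna, M. Sauerhoff, G. Schnitger. On multi-partition communication complexity. *Information and Computation*, 2004.
11. A. de Colnet, S. Mengel. Lower bounds for approximate knowledge compilation. *IJCAI*, 2020.
12. B. Cavalar, M. Kumar, B. Rossman. Monotone circuit lower bounds from robust sunflowers. *LATIN*, 2020.
13. L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 1983.
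14. S. Tavenas. Improved bounds for reduction to depth 4 and depth 3. *Information and Computation*, 2015.
15. J. Orlin. Contentment in graph theory: covering graphs with cliques. *Indagationes Mathematicae*, 1977.
16. M. Cygan, M. Pilipczuk, M. Pilipczuk. Known algorithms for edge clique cover are probably optimal. *SIAM Journal on Computing*, 2016.
17. S. Chandran, D. Issac, A. Karrenbauer. On the parameterized complexity of biclique cover and partition. *IPEC*, 2016.
18. D. de Caen, D. Gregory, N. Pullman. The Boolean rank of zero-one matrices. *Third Caribbean Conference on Combinatorics and Computing*, 1981.
19. R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
20. T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
21. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
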